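# Exact Greedy Recovery on Connected Analytic Atomic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a greedy algorithm over a continuous family of atoms can recover a two-sparse vector in two steps. We assume that the atoms form, up to sign, a closed, connected, finite-dimensional real-analytic submanifold of the unit sphere of a Hilbert space, and that the two-sparse vectors do not fill an open subset of their span. Unless the atomic set belongs to an explicit list, the first greedy choice is almost always wrong: for almost every two-sparse vector, no critical point of the correlation occurs in any two-term representation. The list consists of the atomic sets of the classical and exceptional singular value and spectral decompositions, together with a one-parameter deformation of each Hermitian family. On these sets we give a sparsity range in which orthogonal matching pursuit is exact. As an application, we show that greedy least-squares recovery of rank-two matrices with at least three rows and columns, from measurements that determine them, succeeds in two steps with positive probability only when the loss is a Kronecker-weighted Frobenius norm.

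## 1 Background and Definitions

A greedy algorithm builds a sparse solution one atom at a time. Two well-known mechanisms make this procedure exact. In a finite dictionary, incoherence forces the best correlated atom into the true support [23]. For rank-one matrices, the singular value decomposition places the best correlated atom in some shortest representation [6]. We ask which other continuous families of atoms behave in this way.

**Definition 1.1 (Continuous Atomic Set)** *A continuous atomic set is a closed, embedded, real-analytic submanifold $\mathcal A$ of the unit sphere of a real Hilbert space, of finite positive dimension, such that $\mathcal A=X\cup -X$ for a connected component $X$. We write $V$ for its closed span, and*
$$C=\{ta: t\ne0,\ a\in\mathcal A\},\qquad d=\dim C .$$
*For $p\in C$, let $T_p$ be the tangent space of $C$, let $N_p=V\ominus T_p$, and let $Q_p$ be the orthogonal projection onto $N_p$. A vector is $r$-sparse if it lies in the span of $r$ atoms.*

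Examples include rank-one matrices and tensors, rotations, projections of a fixed rank, and translates of a Gaussian in $L^2$.

Elenberg et al. [7] derived greedy approximation ratios from restricted strong concavity and smoothness. Zhang and Negahban [28] sought to extend them to all atomic sets containing enough orthogonal or nearly orthogonal atoms. They considered GECO [19] and a one-gradient algorithm called Oblivious. Zhang [27] later gave bounds in terms of a condition number of the atomic set. To isolate the role of the atoms, we take the perfectly conditioned objective
$$f_x(u)=\langle x,u\rangle-\tfrac12\|u\|^2 .$$
If $x$ is $r$-sparse, maximizing $f_x$ over $r$-sparse vectors means recovering $x$.

**Definition 1.2 (Accessible Vector)** *An atom $a$ is critical for $x$ if it is a critical point of $\langle x,\cdot\rangle$ on $\mathcal A$, that is, if $x\in\mathbb Ra+N_a$. The vector $x$ is accessible if $x\in\mathrm{span}(a,b)$ for some atoms $a,b$ with $a$ critical for $x$.*

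By a *forward scheme* we mean any procedure that starts with a critical atom, adds one atom per step, discards none, and outputs a vector in their span. With exact oracles, this covers GECO, Oblivious, matching pursuit, and forward selection, which adds the atom that most improves the refitted objective. It also covers versions that find only a local maximum in the first step. A vector recovered in two steps by a forward scheme is accessible.

Two-sparsity should be a real constraint, so we impose the following.

**Condition 1.3 (Thinness)** *The number $d_2=\max_{p,q\in C}\dim(T_p+T_q)$ is smaller than $\dim V$.*

This is automatic if $\dim V>2d$. In finite dimension, Sard's theorem shows that it holds exactly when the two-sparse vectors have empty interior.

**Definition 1.4 (Matrix Sets)** *A matrix set is an atomic set linearly isometric to one of the following.*

*First kind. Let $n\ge3$ and $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, or let $n=3$ and $\mathbb F=\mathbb O$. Let $-\frac1{n-1}\le\rho<1$ with $\rho\neq-\frac12$. The atoms are $\pm P$, for the rank-one projections $P$ among the Hermitian $n\times n$ matrices over $\mathbb F$. The inner product is determined by*
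$$\langle P,P'\rangle=(1-\rho)\operatorname{tr}(PP')+\rho ,$$
*where traces are real parts. When $\rho=-\frac1{n-1}$, we divide by the null space $\mathbb RI$.*

*Second kind. Here we set $\rho=0$. The atoms are the unit vectors below, in the standard inner product.*

| Space | Atoms |
|---|---|
| $m\times n$ matrices over $\mathbb R,\mathbb C,\mathbb H$, with $m,n\ge3$ | rank one |
| complex symmetric or quaternionic skew-Hermitian matrices of size at least 3 | rank one |
| real or complex skew-symmetric matrices of size at least 6 | rank two |
| the complexification of the Hermitian $3\times3$ matrices over $\mathbb O$ | rank one |
| traceless Hermitian $4\times4$ matrices over $\mathbb H$ | conjugates of $\frac12\mathrm{diag}(1,1,-1,-1)$ |

Earlier work treats particular families. Elvira et al. [8] ask when orthogonal matching pursuit is exact on a continuous dictionary. They give positive results for certain kernels that are not differentiable on the diagonal, and a counterexample for Gaussians. For tensors, subtracting a best rank-one approximation can raise the rank [20], and decompositions with optimal truncations are exceptional [24]. The tensors that can be decomposed by subtracting critical rank-one terms are studied in [13, 18]. The first locus in [13] corresponds to Definition 1.2 with $b\perp a$. Hoyos and Kileel [14] characterize the inner products on a $*$-algebra for which truncating a singular value decomposition is optimal.

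**Our Contributions:** Our main result, Theorem 3.1, concerns every thin continuous atomic set that is not a matrix set. On such a set, almost every two-sparse vector is inaccessible, so no forward scheme recovers it in two steps. We assume no symmetry, orthogonality, algebraicity or compactness of the atoms, and $V$ may be infinite-dimensional. Success on a set of positive measure forces a transitive group of symmetries to exist.

Theorem 4.1 supplies the converse. For $\rho=0$ it is the classical Eckart–Young phenomenon, and for $\rho\ne0$ it follows by applying Tropp's argument [23] to eigenvalues. When $\rho>0$, recovery is exact at every sparsity although no two atoms are orthogonal. Thus the orthogonality condition of [28] is not necessary for exact recovery. Section 5 shows that it is not sufficient either, and treats matrix sensing.

The projections $Q_p$ are the tangential projections of secant variety theory [26]. Our use of nullity goes back to Ferus [10], and Lemma 2.2 is close to a theorem of Vittone [25]. Nullity and normal holonomy were combined to prove rigidity of complex submanifolds in [4].

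## 2 Some Technical Lemmas

If $c$ is a normal field along a curve $p(t)$ in a submanifold, the tangential part of $\dot c$ is $-S^p_c\dot p$, where $S^p_c$ is the symmetric *shape operator*. In particular:

$$\text{if a fixed vector }c\text{ is normal along a curve, then }S^p_c\text{ kills its velocity.}\tag{2.1}$$

The field is *parallel* if $\dot c$ is tangent. Parallel transport is a linear isometry between normal spaces.

At an atom $a$, the shape operators of $C$ kill $a$. We write $S_c$ for their restrictions to $T_aX=T_a\ominus\mathbb Ra$, and define the second fundamental form by $\langle \mathrm{II}(v,w),c\rangle=\langle S_cv,w\rangle$. The Codazzi equation says that $\nabla\mathrm{II}$ is symmetric in its three arguments.

We use analytic continuation in two forms. First, every nonempty open subset of $C$ spans a dense subspace of $V$. Second, if a finite-dimensional subspace $L$ has a nonempty open subset contained in $C$, then $L\setminus0\subset C$. The second holds because $C=-C$ is closed in $V\setminus0$ and is locally the zero set of an analytic map.

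A *local cone* is a finite-dimensional analytic submanifold $D\subset V\setminus0$ with $y\in T_yD$ for all $y\in D$. Its *unit part* is its intersection with the unit sphere. Its *nullity space* $U_y\subset T_yD$ is the common kernel of its shape operators, and contains $y$. We call vectors in $T_yD\ominus U_y$ *horizontal*. They are the sums of vectors in the ranges of the shape operators.

Where $\dim U_y$ is constant, $D$ contains a neighborhood of $y$ in $U_y$, and its tangent space is constant on that neighborhood [5]. This classical fact uses only the Codazzi equation, so it also holds in a Hilbert space.

**Definition 2.1 (Unfocused Cone)** *A local cone is unfocused if $\dim U_y$ is constant, $U_y\ne T_yD$, and every nowhere zero local section $\xi$ of $U$ satisfies*
$$z\in T_yD,\quad \partial_z\xi\in U_y\quad\Longrightarrow\quad z\in U_y .$$

**Lemma 2.2 (Constancy)** *Let $h$ be a smooth function on an open subset of the unit part of an unfocused cone. If $dh$ vanishes on horizontal vectors, then $h$ is locally constant.*

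*Proof of Lemma 2.2:* The gradient $u$ of $h$ is a section of $U$ orthogonal to $y$. Suppose $u\ne0$ at some point. Let $z$ be an eigenvector of the Hessian there, with eigenvalue $\lambda$. Since $u\in U$, its derivative has no component normal to the cone, so
$$\partial_zu=\lambda z-\langle u,z\rangle y .$$
The section $\xi=u-\lambda y$ is nonzero near the point, and $\partial_z\xi\in\mathbb Ry\subset U_y$. Hence $z\in U_y$. These eigenvectors and $y$ span $T_yD$, which contradicts $U_y\ne T_yD$. ■

**Lemma 2.3** *An open subset of $C$ on which $\dim U$ is constant and less than $d$ is unfocused.*

*Proof of Lemma 2.3:* By continuation, $U_p\setminus 0\subset C$, and the tangent space equals $T_p$ on all of $U_p\setminus0$. Let $\xi$ be a nowhere zero section of $U$ with $\partial_z\xi\in U_p$. Any normal field $c(p)$ is also normal at $\xi(p)$. Computing the tangential part of $\partial_zc$ at both points gives
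$$S_c^pz=S_c^{\xi(p)}\partial_z\xi .$$
The right side vanishes by (2.1), so $z\in U_p$. ■

We now state the published results that we need. They concern finite-dimensional spaces. An *s-representation* is the isotropy representation of a semisimple Riemannian symmetric space, restricted to the identity component.

**Fact 2.4 (Sections [1, 12, 16])** *Consider the sum of an s-representation and a trivial representation. There is a subspace $\mathfrak a$, called a section, that meets every orbit and is orthogonal to the orbits it meets. Moreover:*

1. *All sections are conjugate. The normal space of an orbit at a point is the union of the sections through that point.*
2. *Each orbit meets $\mathfrak a$ in an orbit of a finite reflection group $W$, the Weyl group. Its orthogonal projection to $\mathfrak a$ is the convex hull of this intersection.*
3. *Every $W$-invariant polynomial on $\mathfrak a$ extends to an invariant polynomial.*

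**Fact 2.5 (Normal Holonomy [17], [15, Ch. II])** *The restricted normal holonomy group $G$ of $X$ at $a$ is compact. It acts on $N_a$ as the sum of an s-representation and a trivial representation. Its Lie algebra $\mathfrak g$ contains the curvature operators*
$$R(v,w)y=\mathrm{II}(v,S_yw)-\mathrm{II}(S_yv,w).\tag{2.2}$$
*Since $X$ is analytic, $\mathfrak g$ is spanned by the vertical parts at $a$ of iterated brackets of the vector fields on the normal bundle that generate parallel transport.*

Let $\mathfrak a$ be a section for $G$. Since $\mathfrak g\mathfrak a\perp\mathfrak a$, equation (2.2) shows that the operators $S_x$, $x\in\mathfrak a$, commute. On each common eigenspace, $S_x$ is multiplication by $\langle\nu,x\rangle$ for some $\nu\in\mathfrak a$, called a *curvature normal*. By the *roots* we mean the vectors $a-\nu$ and the normals to the mirrors of $W$. They lie in $\mathfrak b=\mathbb Ra\oplus\mathfrak a$.

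**Fact 2.6 (Constant Principal Curvatures; see [1])** *Suppose that, near $a$, the eigenvalues of $S_{x(t)}$ are constant for every parallel normal field $x(t)$ along a curve.*

1. *[11, 21] Near $a$, the manifold $X$ coincides with a parallel or focal manifold of a compact isoparametric submanifold. That submanifold has normal space $\mathfrak b$, and its focal hyperplanes are the orthogonal complements of the roots. The reflections in these hyperplanes permute the root lines and generate a finite group $\widetilde W$.*
2. *[22, 3] Let $\mathfrak b_0$ be the fixed space of $\widetilde W$. Suppose that $\widetilde W$ acts irreducibly on $\mathfrak b\ominus\mathfrak b_0$, and has rank at least three or type $A_2$. Then $V\ominus\mathfrak b_0$ carries an irreducible s-representation of a group $K$, with section $\mathfrak b\ominus\mathfrak b_0$ and Weyl group $\widetilde W$. The parallel or focal manifold through $a$ is $Ka$, where $K$ fixes $\mathfrak b_0$.*

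## 3 Main Theorem: Classification

**Theorem 3.1 (Classification)** *Let $\mathcal A$ be a continuous atomic set satisfying Condition 1.3. If $\mathcal A$ is not a matrix set, then $p+q$ is inaccessible for almost every $(p,q)\in C\times C$.*

Throughout this section, we assume Condition 1.3 and that the set of pairs with accessible sum is not null. We first turn this assumption into an identity between shape operators. The identity will force constant principal curvatures and determine $\widetilde W$.

**Lemma 3.2 (Partner Atoms)** *There is an analytic submanifold $\mathcal D\subset\{(a,y):a\in X,\ y\in N_a\}$ that submerses onto an open subset of $X$. Its fibers $D_a$ are local cones containing unit vectors. There is also an analytic function $\kappa$ on $\mathcal D$ such that:*

1. *The vector $b=y+\kappa a$ lies in $C$, and $\dim(T_a+T_b)=d_2$. The map $Q_a$ is a submersion from a neighborhood of $b$ in $C$ onto a neighborhood of $y$ in $D_a$.*
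2. *Parallel transport along sufficiently short paths preserves $\mathcal D$.*

*Proof of Lemma 3.2:* We have $d_2>d$. Otherwise all tangent spaces would coincide and equal $V$, contrary to thinness. Put $\pi(p,q)=p+q$ and
$$Z=\{(p,q)\in C\times C: q\in\mathbb Rp+N_p\}.$$
Every accessible vector lies in $\pi(Z)\cup C\cup\{0\}$.

The analytic set $Z$ is a countable union of analytic submanifolds on each of which $\pi$ has constant rank [2]. Suppose all these ranks were below $d_2$. Then the accessible vectors would have zero $d_2$-dimensional Hausdorff measure. Outside a null subset of $C\times C$, the map $\pi$ is locally a submersion onto a $d_2$-dimensional manifold. So the pairs with accessible sum would form a null set.

Hence there is an analytic family of pairs in $Z$ along which $\pi$ has rank $d_2$. Enlarge it by allowing small rescalings of $p$, which preserve $Z$. Write $q=y+\kappa p$ with $y\in N_p$, and let $\mathcal T$ be the space of velocities $(\dot p,\dot q)$ of the family at a given point.

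The map $\Psi(p,q)=(p,Q_pq)$ from $C\times C$ to the normal bundle has rank $\dim(T_p+T_q)$. This is maximal at our point, so $\Psi$ is locally a submersion onto a $d_2$-dimensional manifold $\mathcal D$. Describe tangent vectors to the normal bundle by $(\dot p,Q_p\dot y)\in T_p\oplus N_p$, and put $\mathcal T'=d\Psi(\mathcal T)$. Then $\dim\mathcal T'\le d_2$ and $(p,0)\in\mathcal T'$.

The map $(\dot p,\dot q)\mapsto s\dot p+\dot q$ takes $\mathcal T$ onto $T_p+T_q$ for $s=1$, and therefore for all large $s$. Also
$$s\dot p+\dot q=J_s\Big(\dot p+\frac{\dot\kappa}{s+\kappa}\,p,\ Q_p\dot y\Big),\qquad J_s(v,\eta):=(s+\kappa-S^p_y)v+\eta .$$
For large $s$ the map $J_s$ is invertible, so comparing dimensions gives
$$\mathcal T'=J_s^{-1}(T_p+T_q)=T_p\oplus Q_pT_q .$$

Thus our family submerses onto $\mathcal D$, and a local section gives the function $\kappa$ in part 1. At every point, the tangent space of $\mathcal D$ contains $T_p\oplus0$, which gives part 2. Finally, move to a point with $y\ne0$, rescale $p$ and $q$ separately, and restrict to $p\in X$. ■

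At $(a,y)\in\mathcal D$, write
$$T'=T_yD_a=Q_aT_b,\qquad N'_y=N_a\ominus T'=(T_a+T_b)^\perp,\qquad M_y=S_y-\kappa I .$$
For $c\in N'_y$, let $\sigma_c$ be the shape operator of $D_a$. Thinness gives $N'_y\ne0$. Every open piece of $D_a$ spans a dense subspace of $N_a$, by part 1. So no open piece of $D_a$ is flat, and $\dim D_a\ge2$.

**Lemma 3.3 (Annihilation Identity)** *For $(a,y)\in\mathcal D$ and $c\in N'_y$,*
$$S_cM_y=M_yS_c=0.\tag{3.1}$$
*On a dense open subset of $\mathcal D$, some $c\in N'_y$ has $S_c\ne0$.*

*Proof of Lemma 3.3:* Move $a$ with velocity $v\in T_aX$, and transport $y$ and $c$ in parallel. Transport is an isometry preserving $\mathcal D$, so $c$ stays in $N'_y$. In particular, $c$ stays normal to $C$ at $b$. We have
$$\dot b=-M_yv+\dot\kappa a\in T_a\cap T_b,\qquad \dot c=-S_cv .$$
The space $T_a\cap T_b$ is tangent to the fiber of $Q_a$ through $b$. Along this fiber, the tangent spaces of $C$ project onto $T'$, so the fixed vector $c$ is normal to $C$ there. By (2.1), $S_c^b\dot b=0$. This says that $\dot c\perp T_b$.

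Hence the range of $S_c$ is orthogonal to $T_b+\mathbb Ra$. The formula for $\dot b$ shows that this space contains the range of $M_y$. This proves (3.1).

Suppose that $S_c=0$ for all $c\in N'_y$ throughout an open subset of $\mathcal D$. Then a nonzero $c$ would be constant under transport. It would be orthogonal to an open set of atoms, which is impossible. ■

We now shrink $\mathcal D$ so that the following hold:

- The unit parts of $\mathcal D$ and of its fibers are connected.
- At every point, some $c\in N'_y$ has $S_c\neq0$.
- The eigenvalues of $S_y$ have constant multiplicities.
- The nullity spaces of $D_a$ at $y$, and of $C$ at $a$, have constant dimensions.

By (3.1), $\kappa$ is an eigenvalue of $S_y$. Let $F$ be its eigenspace, and let $E$ be the sum of the other eigenspaces. For $c\in N'_y$, the operator $S_c$ kills $E$ and has range in $F$.

The next lemma transfers the absence of singularities from $C$ to the locally defined cone $D_a$.

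**Lemma 3.4** *Each $D_a$ is unfocused. The spaces $N'_y$, $y\in D_a$, span a dense subspace of $N_a$.*

*Proof of Lemma 3.4:* Let $U$ be the nullity bundle of $D_a$. Locally, choose a smooth unit vector $w(y)$ in the range of some $S_c$ with $c\in N'_y$. Define linear maps on $N_a$ by
$$\ell_y(x)=\langle S_xw(y),w(y)\rangle,\qquad \Lambda_yx=x+\ell_y(x)a .$$

For $x\in U_y$ near $y$ we have $N'_x=N'_y$, so (3.1) gives $S_xw(y)=\kappa(x)w(y)$. Therefore $\kappa(x)=\ell_y(x)$ for these $x$, and by linearity
$$S_xw(y)=\ell_y(x)w(y)\quad\text{for all }x\in U_y.\tag{3.2}$$
First-order perturbation of the eigenvalue $\kappa$ also gives $d\kappa_x=\ell_y$ on $T'$ for $x\in U_y$ near $y$. Consequently,
$$\Lambda_yx\in C,\qquad \Lambda_yT'\subset T_{\Lambda_yx},\qquad N'_y\perp T_{\Lambda_yx}.\tag{3.3}$$
By continuation along the subspace $\Lambda_yU_y$, these three statements hold for all nonzero $x\in U_y$.

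Let $\xi$ be a nowhere zero section of $U$ with $\partial_z\xi\in U_y$, and put $\beta(y)=\Lambda_y\xi(y)\in C$. By (3.2) and $\|w\|=1$, the terms containing $\partial_zw$ in the derivative of $\ell_y(\xi(y))$ vanish. Hence
$$\partial_z\beta=\Lambda_y\partial_z\xi\in\Lambda_yU_y .$$

Let $c(y)\in N'_y$ be a smooth field. By (3.3), it is normal to $C$ all along $\Lambda_yU_y\setminus0$. So (2.1) gives $S^\beta_c\partial_z\beta=0$, that is, $\partial_zc\perp T_\beta$. Since $\partial_zc\perp a$ and $\Lambda_yT'\subset T_\beta$, we obtain $\partial_zc\perp T'$. Thus $\sigma_cz=0$ for every $c$, and $z\in U_y$.

Finally, suppose a nonzero $\xi\in N_a$ is orthogonal to every $N'_y$. Differentiating $\langle c(y),\xi\rangle=0$ shows that $\xi$ is a constant section of $U$. What we just proved then gives $U_y=T'$, a contradiction. ■

**Lemma 3.5 (Constant Eigenvalues)** *Every eigenvalue $\mu\ne\kappa$ of $S_y$ is constant on the unit part of $\mathcal D$. There, each corresponding unit eigenvector $v$ satisfies*
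$$\mathrm{II}(v,v)=\mu y.\tag{3.4}$$
*At least one such eigenvalue exists and is nonzero.*

*Proof of Lemma 3.5:* We first fix $a$. Differentiate (3.1) along $z\in T'$, choosing $\dot c=-\sigma_cz$:
$$S_c\big(S_z-d\kappa(z)I\big)=S_{\sigma_cz}M_y .$$
Evaluate both sides as quadratic forms at $v$. Since $S_cv=0$, we get
$$d\mu(\sigma_cz)=\langle S_{\sigma_cz}v,v\rangle=0 .$$
By Lemmas 3.4 and 2.2, $\mu$ is constant on the unit part of $D_a$. Hence $\langle\mathrm{II}(v,v),z\rangle=d\mu(z)=0$ for all $z\in T'\cap y^\perp$. Also $\mathrm{II}(v,v)\perp N'_y$. This proves (3.4).

Now regard $\mu$ as a function of $a$. Let $B=\langle\nabla\mathrm{II},y\rangle$ and $\Gamma=\langle\nabla\mathrm{II},c\rangle$, which are symmetric trilinear forms. Differentiate $\langle S_cw,M_yv\rangle=0$ in a direction $u\in T_aX$, transporting all vectors in parallel. Using $S_cv=0$ at the initial point, we find
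$$(\mu-\kappa)\Gamma(u,w,v)+B(u,S_cw,v)=0 .$$
Taking $w=v$ gives $\Gamma(\cdot,v,v)=0$. Taking $u=v$ then gives
$$d\mu(S_cw)=B(S_cw,v,v)=0 .$$
By Lemma 3.4, the vectors $c$ span a dense subspace of $N_a$ as $y$ varies. So $d\mu$ vanishes on the horizontal vectors of $C$, and $\mu$ is constant by Lemmas 2.3 and 2.2.

It remains to exclude the case in which $S_y$ vanishes on $E$, including $E=0$. In that case $S_y=\kappa\Pi_F$, where $\Pi_F$ is the projection onto $F$.

We claim that $F$ does not depend on $y$. This is clear if $E=0$. Otherwise $\kappa\ne0$. Move $y$ with velocity $z$, keeping $v\in E$. Differentiating $S_yv=0$ and $\mathrm{II}(v,v)=0$ gives $S_zv=-S_y\dot v$ and $\langle S_zv,\dot v\rangle=0$. Thus $\kappa\|\Pi_F\dot v\|^2=0$, so $E$ and $F$ are constant.

Since $D_a$ spans a dense subspace of $N_a$, it follows that
$$\mathrm{II}(v,w)=\langle\Pi_Fv,w\rangle\,\xi$$
for a nonzero normal field $\xi$ on an open subset of $X$. There are three cases.

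- *$\dim F\ge2$.* For normal $c\perp\xi$, the Codazzi equation reads $\langle\Pi_Fv,w\rangle\langle\partial_u\xi,c\rangle=\langle\Pi_Fu,w\rangle\langle\partial_v\xi,c\rangle$. Choose a unit vector $v=w\in F\cap u^\perp$. This gives $\partial_u\xi\in T_a+\mathbb R\xi$. So that space is constant and equals $V$, contradicting $\dim N_a\ge\dim D_a\ge2$.
- *$\dim F=1<\dim X$.* The horizontal vectors of $C$ form a line field. Some nonconstant local function on $X$ is constant on its integral curves. This contradicts Lemmas 2.3 and 2.2.
- *$\dim X=1$.* The map $y\mapsto b$ immerses $D_a$ in the surface $C$. So an open subset of $C$ lies in the proper closed subspace $\mathbb Ra+N_a$, which is impossible. ■

From now on, $\mu$ denotes any nonzero eigenvalue provided by Lemma 3.5.

**Lemma 3.6 (Equal Angles)** *The space $V$ is finite-dimensional, and the unit part of $D_a$ is open in an orbit $Y$ of the normal holonomy group. For a section $\mathfrak a$, put $\Omega=Y\cap\mathfrak a$. Then:*

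1. *$\Omega$ spans $\mathfrak a$, and $\dim\mathfrak a\ge2$. All nonparallel pairs in $\Omega$ have the same inner product $\tau$, and $\kappa=\mu\tau$ on the unit part of $\mathcal D$.*
2. *For each $y\in\Omega$, the vector $\mu y$ is a curvature normal. Every curvature normal $\nu\notin\mathbb Ry$ satisfies $\langle\nu,y\rangle=\mu\tau$.*
3. *The hypothesis of Fact 2.6 holds.*

*Proof of Lemma 3.6:* By (3.4), $D_a$ lies in the finite-dimensional span of the values of $\mathrm{II}$. Hence $N_a$ and $V$ are finite-dimensional.

The fields that generate parallel transport are tangent to $\mathcal D$, and so are their brackets. By Fact 2.5, $\mathfrak gy\subset T'\cap y^\perp$. Conversely, differentiate (3.4) along $z\in T'\cap y^\perp$, choosing $\dot v$ orthogonal to the $\mu$-eigenspace. Write $\dot v=(S_y-\mu)w$. Then
$$\mu z=2\,\mathrm{II}(v,\dot v)=2R(v,w)y\in\mathfrak gy .$$
So the unit part of $D_a$ is open in an orbit $Y$.

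This orbit spans $N_a$, so $\Omega$ spans $\mathfrak a$ by Fact 2.4. If $\mathfrak a$ were a line, the cone over $Y$ would be open in $N_a$, contrary to $N'_y\ne0$.

The spaces $N'_y=N_a\ominus(\mathbb Ry+\mathfrak gy)$ form an analytic bundle over the connected manifold $Y$. For $c,c'\in N'_y$ and an orthonormal basis $(c_j)$ of $N'_y$, the identities
$$\operatorname{tr}(S_c^2)\,S_yS_{c'}=\operatorname{tr}(S_yS_c^2)\,S_{c'},\qquad \det\Big((S_y-\mu)^2+\sum_jS_{c_j}^2\Big)=0\tag{3.5}$$
hold on an open subset of $Y$. They therefore hold on all of $Y$.

Let $y\in\Omega$. We have $\mathfrak a\subset\mathbb Ry+N'_y$. The second identity gives a $\mu$-eigenvector of $S_y$ killed by all $S_{c_j}$, so $\mu y$ is a curvature normal.

Next let $\nu\notin\mathbb Ry$ be a curvature normal. For $c=\nu-\langle\nu,y\rangle y\in N'_y$, the operator $S_c$ acts on the eigenspace of $\nu$ as the nonzero scalar $\|c\|^2$. The first identity then extends (3.1) to $y$, with a uniquely determined $\kappa(y)$, and gives $\langle\nu,y\rangle=\kappa(y)$.

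Taking $\nu=\mu y'$ shows that $\kappa(y)=\mu\langle y,y'\rangle$ for every $y'\in\Omega$ not parallel to $y$. The group $W$ is transitive on $\Omega$, and all sections are conjugate. So this inner product is a constant $\tau$ on $Y$. Parallel transport carries $Y$ to the corresponding orbits at nearby atoms, so $\tau$ does not depend on $a$. This proves parts 1 and 2.

The spectrum of $S_y$ is now constant on the unit part of $\mathcal D$, and hence on each whole orbit $Y$. By part 2, every curvature normal is one of the following:
$$\lambda y\quad(y\in\Omega,\ \lambda\in\operatorname{spec}S_y),\qquad\text{or}\qquad \nu_0\ \text{ with }\langle\nu_0,y\rangle=\mu\tau\text{ for all }y\in\Omega.\tag{3.6}$$
There is at most one such $\nu_0$, and it is fixed by $W$.

Given a parallel normal field $x(t)$, transport a section containing $x(0)$. By (3.6), the eigenvalues of $S_{x(t)}$ lie in a fixed finite set. They are continuous, so they are constant. ■

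*Proof of Theorem 3.1:* We show that $\mathcal A$ is a matrix set. Choose one vector $y_i\in\Omega$ on each line through the origin that meets $\Omega$, for $1\le i\le k$. Then $k\ge2$. Some reflection in $W$ moves the line $\mathbb Ry_1$, and we choose $y_2$ to be the image of $y_1$ under it. Thus $y_1-y_2$ and all the vectors $\alpha_i=a-\mu y_i$ are roots.

Consider the plane spanned by $\alpha_1$ and $\alpha_2$. It contains the root lines of $\alpha_1$, $\alpha_2$ and $\alpha_1-\alpha_2$. A fourth root line would come from a curvature normal $\nu=\mu((1-t)y_1+ty_2)$ with $t\ne0,1$. Lemma 3.6 would then give
$$\mu(1+\tau)=\langle\nu,y_1+y_2\rangle=2\mu\tau ,$$
which is false because $\tau<1$.

So there are exactly three root lines in this plane. Their reflections permute them, so they meet at angles of $60^\circ$. The triangle with vertices $0,\alpha_1,\alpha_2$ is therefore equilateral, which gives
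$$\mu^2(1-2\tau)=1.\tag{3.7}$$

Let $e_0=a$, and let $e_i=a-2\alpha_i/(1+\mu^2)$ be the reflection of $a$ in $\alpha_i^\perp$. These unit vectors span $\mathfrak b$. By (3.7), distinct ones have inner product
$$\rho=\frac{\mu^2-1}{\mu^2+1}.$$
Put $n=k+1\ge3$. The reflections in the hyperplanes $\alpha_i^\perp$ generate the symmetric group $\mathfrak S_n$ on $e_0,\dots,e_k$.

*Case $\tau=0$.* Here $\kappa=0$, and (3.7) applies to every nonzero eigenvalue of $S_y$. So all eigenvalues lie in $\{0,\pm1\}$, and $\nu_0=0$. The $e_i$ are orthonormal, with $e_i=\mu y_i$ for $i\ge1$. By (3.6), $\widetilde W$ is a reflection group of signed permutations of the $e_i$ that contains $\mathfrak S_n$. Hence it is $\mathfrak S_n$, $D_n$ or $B_n$.

*Case $\tau\ne0$.* Then $\Omega$ contains no antipodal pair, so it consists of the equidistant points $y_1,\dots,y_k$. Every reflection in $W$ is a transposition of these points. A nonzero curvature normal $\lambda y_i$ has $\lambda\tau=\mu\tau$, so $\lambda=\mu$. By (3.6), the only possible root lines besides those of $e_i-e_j$ are $\mathbb Ra$ and $\mathbb R(a-\nu_0)$.

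The group $\mathfrak S_n$ permutes these extra root lines, of which there are at most two. The transposition of $e_1$ and $e_2$ fixes them pointwise. Its conjugates generate $\mathfrak S_n$, so the whole group fixes them pointwise. But
$$\langle a,\alpha_1\rangle=1,\qquad\langle a-\nu_0,\alpha_1\rangle=1+\mu^2\tau=\tfrac12(1+\mu^2)\ne0 .$$
So there are no extra root lines, and $\widetilde W=\mathfrak S_n$.

In both cases Fact 2.6 applies, and $X$ coincides with an orbit $Ka$ near $a$. Both are closed connected analytic submanifolds, so $X=Ka$. It remains to read off the orbit from the classification of symmetric spaces by restricted root system [12, Ch. X].

For $\widetilde W=\mathfrak S_n$, the representation consists of the traceless Hermitian $n\times n$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or over $\mathbb O$ with $n=3$. The stabilizer of $a$ in $\widetilde W$ is $\mathfrak S_{n-1}$. So the component of $a$ in this representation is a multiple of $P-I/n$, with $P$ a rank-one projection. Inner products on $X$ are therefore an affine function of $\operatorname{tr}(PP')$, with value $1$ at $1$ and value $\rho$ at $0$.

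Positivity of the Gram matrix gives $\rho\ge-1/(n-1)$. If $\rho=-1/2$, then $n=3$ and every vector is two-sparse, because $x-\lambda I$ has rank at most two for an eigenvalue $\lambda$. Thinness excludes this. So $\mathcal A$ is of the first kind.

For $\widetilde W=B_n$ or $D_n$, the symmetric spaces come from the following groups, listed in the order of the table in Definition 1.4:
$$SO(p,q),\ SU(p,q),\ Sp(p,q);\quad Sp(n,\mathbb R),\ Sp(n,\mathbb C);\quad SO(m,\mathbb C),\ SO^*(2m);\quad E_{7(-25)};\quad SL(4,\mathbb H).$$
The last occurs because $D_3=A_3$. The orbits of the coordinate vector $e_0$ are the sets of the second kind. ■

## 4 Greedy Algorithms and Recovery Guarantees

For the objective $f_x$, GECO with an exact oracle is orthogonal matching pursuit.

**Algorithm 1** GECO$(\mathcal A,x,r)$

1. Set $L\leftarrow\emptyset$ and $u\leftarrow0$.
2. While $u\ne x$, for at most $r$ steps: add to $L$ an atom maximizing $|\langle x-u,a\rangle|$, and let $u$ be the orthogonal projection of $x$ onto $\mathrm{span}(L)$.
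3. Return $u$.

**Theorem 4.1 (Recovery Guarantee for GECO)** *Let $\mathcal A$ be a matrix set, and let ties be broken arbitrarily.*

1. *If $(2r-1)\rho>-1$, GECO recovers every $r$-sparse vector in at most $r$ steps. In particular, this holds for all $r$ when $\rho\ge0$.*
2. *Suppose $\mathcal A$ is of the first kind, $\rho>-\frac1{n-1}$, $r<n$ and $(2r-1)\rho<-1$. Then some $r$-sparse vector is not recovered in $r$ steps.*
3. *Every two-sparse vector is accessible. For $p,q\in C$ with $\|q\|/\|p\|$ small enough, GECO recovers $p+q$ in at most two steps.*

*Proof of Theorem 4.1:* First let $\rho=0$. Fact 2.4 applies, and each section meets $\mathcal A$ in $\{\pm e_i\}$ for an orthonormal basis $(e_i)$, which we call a *frame*. Let $\lambda(x)$ list the absolute values of the frame coordinates of $x$ in decreasing order. Call the number of nonzero entries the *rank* of $x$. The convexity statement in Fact 2.4 gives $\langle x,x'\rangle\le\langle\lambda(x),\lambda(x')\rangle$, so $\lambda$ is 1-Lipschitz.

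We check that $r$-sparse vectors have rank at most $r$, in a way that covers the exceptional sets. The elementary symmetric function of degree $r+1$ in the $\lambda_i(x)^2$ is a polynomial $h(x)$, by Fact 2.4. Let $x$ have rank at most $r-1$, and let $a$ be an atom. The Lipschitz bound shows that $h(x+ta)$ is $O(t^4)$ as $t\to0$ and $O(t^2)$ as $t\to\infty$. So it vanishes identically, and the claim follows by induction.

A best correlated atom is critical, so it lies in a common section with $x$. Subtracting the component along it removes the largest entry of $\lambda(x)$. After $j$ such subtractions, the squared error is $\sum_{i>j}\lambda_i(x)^2$. By the Lipschitz bound, no $j$-sparse vector does better, so refitting changes nothing. This proves parts 1 and 3 for $\rho=0$.

Now let $\mathcal A$ be of the first kind. We use the spectral theorem for Hermitian matrices, which includes the octonionic case [9]. Represent an $r$-sparse vector by
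$$x=\sum_{i\le s}x_iP_i,\qquad s\le r,\quad x_i\ne0,$$
where $P_1,\dots,P_n$ is a frame for the trace inner product. Each $P_i$ is critical for $x$, which proves accessibility when $s\le2$.

Suppose GECO has selected $P_1,\dots,P_j$ with $j<s$. Its residual $R$ is a combination of $P_1,\dots,P_s$. The correlation of $R$ with an atom $P$ is $\operatorname{tr}(HP)$, where
$$H=(1-\rho)R+\gamma I,\qquad\gamma=\rho\operatorname{tr}R .$$
The eigenvalues $h_i$ of $H$ are $0$ for $i\le j$, are $(1-\rho)x_i+\gamma$ for $j<i\le s$, and are $\gamma$ for $i>s$. Moreover,
$$\sum_{j<i\le s}h_i=(1-\rho+s\rho)\operatorname{tr}R.\tag{4.1}$$

Under the hypothesis of part 1, we have $1-\rho+s\rho>s|\rho|$. Hence $\max_{j<i\le s}|h_i|>|\gamma|$. This follows from (4.1) if $\operatorname{tr}R\ne0$, and from $x_i\ne0$ otherwise.

The next atom therefore lies in an eigenspace of $H$ whose eigenvalue is neither $0$ nor $\gamma$. The projection onto this eigenspace is a sum of unselected $P_i$ with equal nonzero $x_i$. We can rechoose these $P_i$ so that the new atom is one of them. Induction proves part 1.

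For part 2, let $x$ be a projection of rank $r$. At the first step, $H$ has eigenvalue $1-\rho+r\rho>0$ on the range of $x$ and $r\rho$ on its kernel. The latter has larger modulus, so GECO selects a projection $P$ in the kernel. Every $x-tP$ has rank at least $r$, so $r-1$ further atoms do not suffice.

To finish part 3, we may assume $s=2$, with $|x_2/x_1|$ small. The first step selects $P_1$ because $|\rho|<1$. At the second step, (4.1) reads $h_2=(1+\rho)\operatorname{tr}R$. This is nonzero, since $\operatorname{tr}R=0$ would give $h_2=(1-\rho)x_2\neq0$. As $\rho>-1/2$, we get $|h_2|>|\gamma|$, and $P_2$ is selected. ■

Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.2 (Dichotomy)** *For a continuous atomic set satisfying Condition 1.3, the following are equivalent:*

1. *It is a matrix set.*
2. *GECO recovers $p+q$ in two steps for a non-null set of pairs $(p,q)\in C\times C$.*
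3. *Some forward scheme does so.*
4. *Every two-sparse vector is accessible.*

In particular, on any other thin continuous atomic set, the error of a forward scheme after two steps is not bounded by any constant multiple of the best two-term error.

## 5 Applications

**Tensors and Gaussians.** Suppose that $\mathcal A$ is thin and $T_p\cap T_q=0$ for some pair, so that $d_2=2d$. Lemma 3.2 would then place an open subset of $C$ inside $\mathbb Ra+N_a$. So almost every two-sparse vector is inaccessible.

This easy case covers Gaussian translates, since two distinct translates and their first derivatives are linearly independent. It also covers rank-one $n\times n\times n$ tensors with $n\ge3$, using $p=e_1^{\otimes3}$ and $q=e_2^{\otimes3}$. These tensors satisfy the orthogonality condition of [28], under which Theorem 4.3 of that paper would give Oblivious the ratio $1$ for $f_x$. As stated, that theorem therefore needs a further hypothesis.

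**Rotations and projections.** The classification also handles families in which two-term representations are not locally unique. In a matrix set, an atom critical for another atom has correlation $\pm1$ or $\pm\rho$ with it, and $\rho=0$ if $X=-X$.

For $X=SO(n)/\sqrt n$ with $n\ge5$, diagonal matrices give the critical correlations $1-4/n$ and $1-8/n$. Their moduli differ unless $n=6$, when $X=-X$ and they are nonzero. For normalized real projections of rank $k$, with $n\ge5$ and $2\le k\le n-2$, commuting pairs give $1-1/k$ and $1-2/k$. Both families satisfy $\dim V>2d$, so two-step recovery fails almost everywhere on both. In contrast, unit quaternions identify $SO(3)$ with the real matrix set of the first kind having $n=4$ and $\rho=-1/3$.

**Matrix sensing.** For sparse vectors, exact greedy recovery survives small perturbations of the loss [23]. For matrices we can list the least-squares losses under which it survives.

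**Proposition 5.1** *Let $m,n\ge3$, and let $\Phi$ be a linear map on $\mathbb R^{m\times n}$ with no nonzero matrix of rank at most four in its kernel. Apply forward selection over rank-one matrices to the loss $\|\Phi(Y-Y_0)\|^2$. It recovers $Y_0$ in two steps for a non-null set of rank-two matrices $Y_0$ if and only if there are invertible $A,B$ such that*
$$\|\Phi Y\|=\|AYB\|_F\quad\text{for all }Y .$$

*Proof of Proposition 5.1:* Sufficiency is the Eckart–Young theorem applied to $AYB$.

For necessity, assume $m\le n$. The normalized images of the rank-one matrices form a continuous atomic set with $X=-X$. It is thin: we have $d_2\le2(m+n-2)$, while $\Phi$ is injective on the larger space of matrices supported in $\min(4,m)$ fixed rows. By Theorem 3.1, it is a matrix set of the second kind. Hence $\kappa=0$ in Lemma 3.2.

Put $g(Y,Y')=\langle\Phi Y,\Phi Y'\rangle$. For rank-one matrices $a$ and $z$, let $z^\perp$ be $z$ minus its $g$-orthogonal projection onto the tangent space at $a$. This matrix has rank at most three. Since $\kappa=0$, for an open set of pairs it has the same image under $\Phi$ as a rank-one matrix, and so equals that matrix. Its $2\times2$ minors are analytic in $(a,z)$, so $z^\perp$ always has rank at most one.

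Let $a=u\otimes v$ and $z=u'\otimes v'$, with $u'\perp u$ and $v'\perp v$. Then
$$z^\perp=(u'+\alpha u)\otimes(v'+\beta v).$$
Linearity in $z$ forces $\alpha$ to be a linear function of $u'$ alone, and $\beta$ of $v'$ alone. Thus there are hyperplanes $L\not\ni u$ and $L'\not\ni v$ such that $L\otimes L'$ is $g$-orthogonal to $u\otimes\mathbb R^n$.

Now fix $u\ne0$ and an arbitrary $u'$. Write the $g$-orthogonal projection of $u'\otimes w$ onto $u\otimes\mathbb R^n$ as $u\otimes Jw$. Decomposing $u'$ along $L\oplus\mathbb Ru$ shows that, for every $v\neq0$, the operator $J$ is scalar on a hyperplane avoiding $v$. Since $n\ge3$, any two hyperplanes meet nontrivially, so $J$ is scalar.

Hence the form $g(u'\otimes\cdot,\,u\otimes\cdot)$ is a multiple of $g(u\otimes\cdot,\,u\otimes\cdot)$. By symmetry, it is also a multiple of $g(u'\otimes\cdot,\,u'\otimes\cdot)$. It is nonzero for $u'$ near $u$, so by connectedness all these forms are multiples of one positive definite form $g_2$. Therefore $g=g_1\otimes g_2$ with $g_1$ positive definite, and square roots of $g_1,g_2$ give $A,B$. ■

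## 6 Discussion

Among thin continuous atomic sets, two-step greedy recovery with positive probability occurs only on the matrix sets. Their only deformation is the weight of the trace in the Hermitian families.

The conclusion fails without thinness, connectedness or some smoothness. Without thinness, every vector is accessible for the boundary of any small analytic strictly convex region of a finite-dimensional sphere, because each normal great circle meets the boundary again. Without connectedness, incoherent finite dictionaries appear. Without smoothness, one can take all matrices of rank at most $k$ as atoms, or the dictionaries of [8]. We do not know whether analyticity can be weakened to $C^\infty$.

Outside the list, Theorem 3.1 rules out any guarantee of $k$-step recovery for all $k\le r$, with $r\ge2$. It does not address approximate recovery, additional steps, backward steps, or typical vectors of a fixed sparsity $r\ge3$.
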